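\documentclass[preprint,authoryear,3p,fleqn]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}[3]{\langle #1, #2 \rangle_{#3}}

\begin{document}

\begin{frontmatter}

\title{On the asymptotic variance of extreme Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov chain Monte Carlo (MCMC) sampler is uniformly improved by another one if the asymptotic variance decreases for some function and increases for none. \citet{WC} proved that a finite reversible chain on a tree, with at most one non-zero diagonal entry, has no uniform improvement. In this paper, we remove both reversibility and finiteness: no irreducible extreme point of the set of transition matrices with a given invariant distribution can be uniformly improved, on any finite or countable state space. In the finite case we prove more: the principal variance ratios of any competitor to such a chain have mean at least one. The proof attaches to each transition a function for which the chain is optimal among all chains, because a certain sum over an excursion is an integer. For arbitrary chains, we show that deciding whether a uniform improvement exists is NP-hard.
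\end{abstract}

\end{frontmatter}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates an expectation $\pi(f)=\sum_{i\in\mathcal I}f(i)\pi_i$ by averaging $f$ along a Markov chain $X_0,X_1,\dotsc$ whose transition matrix $P$ leaves $\pi$ invariant. On a finite state space $\mathcal I$, the long-run error is measured by the asymptotic variance
\begin{equation}\label{eq:limit}
 \nu(f,P)=\lim_{N\to\infty}N\,\E\Big[\frac1N\sum_{t=0}^{N-1}f(X_t)-\pi(f)\Big]^2 .
\end{equation}
One run usually serves many functions. It is therefore natural to ask whether $P$ can be replaced by a chain that is at least as good for every $f$ and better for some $f$.

Among reversible chains this comparison is well understood. \citet{Peskun} gave an entrywise sufficient condition. \citet{NR} present a necessary and sufficient one, along with conditions under which a reversible chain is not dominated by another reversible chain. \citet{HM} extended Peskun's theorem to the case where the better chain is non-reversible, and showed that it can fail when the other chain is non-reversible. Another line of work optimizes a single number: the worst-case variance over reversible chains \citep{FHY} or over all chains \citep{HLCH}, or the average-case variance \citep{CCHP}. The average-case optimizers are particular examples of chains that have no uniform improvement.

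A finite reversible chain whose graph contains a cycle is improved by adding a circulation around the cycle \citep{SGS,CH}. Settling a conjecture of \citet{CH}, \citet{WC} treated the remaining case. If the graph is a tree and at most one diagonal entry is non-zero, then $\nu(\cdot,P')\le\nu(\cdot,P)$ forces $P'=P$. Their proof removes the leaves of the tree one at a time. To our knowledge this is still the closest result to the present work, and it leaves three questions. Which non-reversible chains cannot be improved? What happens on an infinite tree, which need not have a leaf? Can one gain much for one function by losing very little for the others?

The chains of Wu and Chen are extreme points of the convex set of all $\pi$-invariant transition matrices. In this paper, we show that this property alone rules out a uniform improvement, with no reversibility and on any countable state space (Theorem~\ref{T1}). For reversible chains on trees, finite or infinite, we obtain $P'=P$ (Theorem~\ref{T2}). For finite chains, we bound the gain in terms of the loss (Theorem~\ref{T3}). Finally, we show that for general chains no condition on the graph can be both necessary and sufficient, and that the question is NP-hard (Theorem~\ref{T4}).

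Section~2 collects the classical facts that we need. The results are proved in Section~3, and Section~4 concludes.

\section{Preliminaries}

Let $\mathcal I$ be finite or countable, with at least two elements, and let $\pi$ be a strictly positive probability on $\mathcal I$. Write $\mathcal P$ for the convex set of all transition matrices with $\pi P=\pi$. The chains $P,P'$ that we compare are always irreducible members of $\mathcal P$. They are thus positive recurrent, and they may be periodic. A prime marks a quantity computed for $P'$. Put
\[
 \mathcal N=\{f:\pi(|f|)<\infty,\ \pi(f)=0\}.
\]

Let $E=\{(i,j):p_{ij}>0\}$ be the set of transitions of $P$, including those with $i=j$. For $e=(i,j)$, write $p_e=p_{ij}$ and call $q_e=\pi_ip_{ij}$ the flow on $e$.

\begin{definition}
The bipartite graph $H(P)$ has two vertices $i^{\rm out}$ and $i^{\rm in}$ for each state $i$, and an undirected edge joining $i^{\rm out}$ to $j^{\rm in}$ for each $(i,j)\in E$.
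\end{definition}

Suppose that $H(P)$ has no cycle, and let $e=(a,b)\in E$. Delete the edge $e$ and take the connected component of $b^{\rm in}$. Let $A_e$ be the set of $i$ with $i^{\rm out}$ in this component, and $B_e$ the set of $j$ with $j^{\rm in}$ in it. The component does not contain $a^{\rm out}$, and every edge other than $e$ has both ends or no end in it. Hence
\begin{equation}\label{eq:cut}
 \one_{B_e}(j)-\one_{A_e}(i)=\one\{(i,j)=e\}\qquad\text{for all }(i,j)\in E.
\end{equation}
Multiplying by $\pi_ip_{ij}$ and summing gives
\begin{equation}\label{eq:flow}
 \pi(B_e)-\pi(A_e)=q_e .
\end{equation}

The four lemmas of this section are classical. For the first, see \citet{Letac} and \citet{KW}; for the others, see \citet{Chung} and Chapter~2 of \citet{AF}. We include short proofs that cover countable $\mathcal I$.

\begin{lem}\label{L1}
$P$ is an extreme point of $\mathcal P$ if and only if $H(P)$ has no cycle.
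\end{lem}

\begin{proof}
A cycle of $H(P)$ has even length. Alternately adding and subtracting $\delta$ to the flows along it gives a member of $\mathcal P$ for all small $\delta$ of either sign, so $P$ is not extreme. If there is no cycle, the derivation of \eqref{eq:flow} applies to every member of $\mathcal P$ whose transitions lie in $E$. So $P$ is the only such member, and it is extreme.
\end{proof}

We call such a chain \emph{extreme}. Next, let $T_i=\inf\{t\ge0:X_t=i\}$ and $T_i^+=\inf\{t\ge1:X_t=i\}$. For the chain started at $i$, denote the sum of $f$ over one excursion by
\[
 S_i(f)=\sum_{0\le t<T_i^+}f(X_t).
\]

\begin{lem}\label{L2}
Let $\pi(|f|)<\infty$. Start the chain at $o$, and let $\tau$ be a stopping time with finite mean and $X_\tau=o$. Then $\E_o\sum_{t<\tau}f(X_t)=\pi(f)\,\E_o\tau$. In particular,
\begin{equation}\label{eq:kac}
 \pi_o\,\E_oS_o(f)=\pi(f).
\end{equation}
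\end{lem}

\begin{proof}
Since $X_0=X_\tau$, the expected numbers of visits before $\tau$ form an invariant measure. Its mass is $\E_o\tau$, so it equals $(\E_o\tau)\pi$. The choice $\tau=T_o^+$, $f=\one_o$ gives $\E_oT_o^+=1/\pi_o$, and \eqref{eq:kac} follows.
\end{proof}

\begin{lem}\label{L3}
For $f\in\mathcal N$ and $e=(i,j)\in E$, put $m_f(e)=\E_i[S_i(f)\mid X_1=j]$. For every state $o$,
\begin{equation}\label{eq:var}
 \pi_o\,\E_o\big[S_o(f)^2\big]=\sum_{e\in E}q_e\,m_f(e)^2,
\end{equation}
where the value $+\infty$ is allowed.
\end{lem}

\begin{proof}
Let $u_k(j)=\E_j\sum_{t<T_k}f(X_t)$. This converges absolutely, because $\E_kS_k(|f|)<\infty$ and an excursion from $k$ visits $j$ with positive probability. Apply Lemma~\ref{L2} to the tour from $o$ that hits $j,i,o$ in turn, and to the tour that hits $j,o$ in turn. This gives
\[
 u_j(o)+u_i(j)+u_o(i)=0=u_j(o)+u_o(j).
\]
Hence $m_f(i,j)=f(i)+u_i(j)=f(i)+u_o(j)-u_o(i)$. Put $\xi_t=m_f(X_t,X_{t+1})\one\{t<T_o^+\}$. Telescoping and the Markov property show that
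\[
 \sum_{s<t}\xi_s=\E_o[S_o(f)\mid X_0,\dotsc,X_t].
\]
So the $\xi_t$ are the increments of a martingale that starts at $0$ and is closed by $S_o(f)$. Consequently $\E_o[S_o(f)^2]=\sum_t\E_o[\xi_t^2]$, finite or not. The expected number of times an excursion from $o$ uses $e$ is $q_e/\pi_o$ by \eqref{eq:kac}, which proves \eqref{eq:var}.
\end{proof}

We take \eqref{eq:var} as the definition of $\nu(f,P)$ for $f\in\mathcal N$, and set $\nu(f,P)=\nu(f-\pi(f),P)$ for other integrable $f$. On a finite state space this equals \eqref{eq:limit}. On a countable one it is, when finite, the variance in the central limit theorem for $f$ \citep[Section~I.16]{Chung}. The functions in $\mathcal N$ with finite asymptotic variance form a vector space with the bilinear form
\[
 \cov fgP=\pi_o\,\E_o[S_o(f)S_o(g)].
\]
By polarization, this form does not depend on $o$.

\begin{lem}\label{L4}
Fix a state $o$. For $i,k\ne o$, let $\Gamma_{ik}=\E_i\sum_{t<T_o}\one_k(X_t)$, and put
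\[
 M_{ik}=\pi_i\Gamma_{ik}+\pi_k\Gamma_{ki},\qquad g_i=\one_i-\frac{\pi_i}{\pi_o}\one_o .
\]
The $g_i$ span the finitely supported functions in $\mathcal N$, they have finite asymptotic variance, and
\[
 \cov{g_i}{g_k}P=M_{ik}-\pi_i\one\{i=k\}-\frac{\pi_i\pi_k}{\pi_o}.
\]
\end{lem}

\begin{proof}
The spanning statement is clear, and $\Gamma_{ik}<\infty$ by irreducibility. The product $S_o(\one_i)S_o(\one_k)$ counts the pairs of times $(s,t)$ in an excursion with $X_s=i$ and $X_t=k$. Count those with $s\le t$, add those with $s\ge t$, and subtract those with $s=t$. By \eqref{eq:kac} and the Markov property, $\pi_o\E_o[S_o(\one_i)S_o(\one_k)]=M_{ik}-\pi_i\one\{i=k\}$. Finally, $S_o(g_i)$ is $S_o(\one_i)$ minus its mean $\pi_i/\pi_o$.
\end{proof}

\begin{definition}
We say that $P'$ is uniformly better than $P$, and write $P'\succ P$, if $\nu(f,P')\le\nu(f,P)$ for every integrable $f$, with strict inequality for at least one $f$.
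\end{definition}

For finite $\mathcal I$, Lemma~\ref{L4} shows that $P'\succ P$ if and only if $M-M'$ is positive semidefinite and non-zero.

\section{Main result}

Let $P$ be extreme. To each transition $e=(a,b)\in E$ we attach a bounded function and an excursion sum,
\[
 f_e=\one_{B_e}-\one_{A_e}-p_e\one_a,\qquad Y_e=S_a(\one_{B_e}-\one_{A_e}).
\]
By \eqref{eq:flow}, $f_e\in\mathcal N$. The sets $A_e,B_e$ and the numbers $p_e,q_e,m_f(e)$ always refer to $P$, even when the chain being run is $P'$. The first lemma says that $P$ is optimal for all the $f_e$ at once. The second says that these functions form a tight frame for the asymptotic variance of $P$.

\begin{lem}\label{L5}
Let $P$ be extreme and $e=(a,b)\in E$. For every $P'$,
\begin{equation}\label{eq:key}
 \nu(f_e,P')=q_e(1-p_e)+\pi_a\,\E'_a\big[Y_e(Y_e-1)\big]\ \ge\ q_e(1-p_e)=\nu(f_e,P).
\end{equation}
Equality holds if and only if $Y_e\in\{0,1\}$ almost surely under $P'$.
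\end{lem}

\begin{proof}
An excursion from $a$ visits $a$ once, so $S_a(f_e)=Y_e-p_e$. By \eqref{eq:flow} and \eqref{eq:kac}, $\E'_aY_e=p_e$ whatever $P'$ is. Hence $\nu(f_e,P')=\pi_a(\E'_a[Y_e^2]-p_e^2)$, which is the first equality. Since $Y_e$ is an integer, $Y_e(Y_e-1)\ge0$, with equality exactly when $Y_e\in\{0,1\}$.

Now run $P$. The excursion ends where it starts, so \eqref{eq:cut} gives
\begin{equation}\label{eq:bern}
 Y_e=\sum_{t<T_a^+}\big[\one_{B_e}(X_{t+1})-\one_{A_e}(X_t)\big]
 =\sum_{t<T_a^+}\one\{(X_t,X_{t+1})=e\}=\one\{X_1=b\}.
\end{equation}
Thus $P$ attains the bound.
\end{proof}

The variance bound for an integer variable of given mean is elementary. It has been used in MCMC for a different purpose by \citet{ADMR}.

\begin{lem}\label{L6}
Let $P$ be extreme. For $f\in\mathcal N$ and $e=(a,b)\in E$,
\begin{equation}\label{eq:coef}
 \pi_a\,\E_a\big[S_a(f)(Y_e-p_e)\big]=q_e\,m_f(e).
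\end{equation}
If $\nu(f,P)<\infty$, then
\begin{equation}\label{eq:frame}
 \nu(f,P)=\sum_{e\in E}\frac{\cov f{f_e}P^2}{q_e}.
\end{equation}
For finite $K\subset E$ and real numbers $x_e$,
\begin{equation}\label{eq:synth}
 \nu\Big(\sum_{e\in K}x_ef_e,\,P\Big)\le\sum_{e\in K}q_ex_e^2 .
\end{equation}
\end{lem}

\begin{proof}
Equation \eqref{eq:coef} follows from \eqref{eq:bern} and $\E_aS_a(f)=0$. When $\nu(f,P)<\infty$, its left side is $\cov f{f_e}P$, so \eqref{eq:frame} is a restatement of \eqref{eq:var}. For $g=\sum_Kx_ef_e$, the Cauchy--Schwarz inequality and \eqref{eq:frame} give
\[
 \nu(g,P)=\sum_{e\in K}x_e\cov g{f_e}P\le\Big(\sum_{e\in K}q_ex_e^2\Big)^{1/2}\nu(g,P)^{1/2},
\]
which is \eqref{eq:synth}.
\end{proof}

We now prove the main theorem. As in \citet{WC}, we use the fact that a non-negative quadratic form that vanishes at a vector has no cross terms with that vector.

\begin{thm}\label{T1}
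Let $\mathcal I$ be finite or countable, and let $P$ be an irreducible extreme point of $\mathcal P$. If an irreducible $P'\in\mathcal P$ satisfies $\nu(f,P')\le\nu(f,P)$ for every bounded $f$, then
\[
 \nu(f,P')\ge\nu(f,P)\qquad\text{for every integrable }f.
\]
In particular, no chain is uniformly better than $P$.
\end{thm}

\begin{proof}
Let $\mathcal V$ be the space of bounded $g\in\mathcal N$ with $\nu(g,P)<\infty$. It contains every $f_e$ and every finitely supported member of $\mathcal N$. On $\mathcal V$, the form
\[
 \Delta(g,h)=\cov ghP-\cov gh{P'}
\]
is positive semidefinite by assumption. Fix $e=(a,b)\in E$. Lemma~\ref{L5} gives $\Delta(f_e,f_e)\le0$. Therefore $\Delta(f_e,f_e)=0$, and $Y_e\in\{0,1\}$ almost surely under $P'$. By the Cauchy--Schwarz inequality, $\Delta(f,f_e)=0$ for all $f\in\mathcal V$. That is,
\begin{equation}\label{eq:same}
 \pi_a\,\E'_a\big[S_a(f)(Y_e-p_e)\big]=\pi_a\,\E_a\big[S_a(f)(Y_e-p_e)\big].
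\end{equation}
Under both chains $|Y_e-p_e|\le1$. By \eqref{eq:kac}, each side of \eqref{eq:same} is then a linear functional on $\mathcal N$ of absolute value at most $\pi(|f|)$. The finitely supported members of $\mathcal N$ are dense in $\mathcal N$ for this norm: truncate $f$ and correct the mean at one fixed state. So \eqref{eq:same} holds for all $f\in\mathcal N$.

Now take $f\in\mathcal N$. We may assume $\nu(f,P')<\infty$. By \eqref{eq:same} and \eqref{eq:coef}, $\cov f{f_e}{P'}=q_em_f(e)$ for all $e\in E$. For a finite $K\subset E$, put
\[
 g=\sum_{e\in K}m_f(e)f_e,\qquad s_K=\sum_{e\in K}q_e\,m_f(e)^2 .
\]
Then $\cov fg{P'}=s_K$. Since $g$ is bounded, the assumption and \eqref{eq:synth} give $\nu(g,P')\le\nu(g,P)\le s_K$. Hence
\[
 0\le\nu(f-g,P')=\nu(f,P')-2s_K+\nu(g,P')\le\nu(f,P')-s_K .
\]
As $K$ increases to $E$, $s_K$ increases to $\nu(f,P)$ by \eqref{eq:var}.
\end{proof}

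\begin{rmk}
Extreme chains are easy to construct for any finite $\pi$. Cut $[0,1)$ into intervals of lengths $\pi_i$ twice, in any two orders. Let $q_{ij}$ be the length of the overlap of interval $i$ of the first partition with interval $j$ of the second. At the right end of each overlap, one of its two intervals ends. A cycle of $H(P)$ could therefore have no leftmost edge, and Theorem~\ref{T1} applies whenever this chain is irreducible. The non-reversible kernel of \citet{ST} is of this form. In contrast, for uniform $\pi$ on three or more states, no chain satisfies the hypotheses of \citet{WC}.
\end{rmk}

A chain and its time reversal have the same asymptotic variances, so one cannot conclude $P'=P$ in Theorem~\ref{T1} for non-reversible $P$. For reversible chains on trees one can. The finite case of the next statement is the theorem of \citet{WC}, and the step that excludes new transitions follows their idea.

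\begin{thm}\label{T2}
Let $\mathcal I$ be finite or countable. Let $P$ be reversible with at most one non-zero diagonal entry, and suppose that the pairs $\{i,j\}$ with $i\ne j$ and $p_{ij}>0$ form a tree. If $\nu(f,P')\le\nu(f,P)$ for every bounded $f$, then $P'=P$.
\end{thm}

\begin{proof}
Colour the tree properly in black and white. The off-diagonal transitions form two disjoint copies of the tree in $H(P)$. One is on the black out-vertices and the white in-vertices, and the other is on the remaining vertices. A non-zero diagonal entry adds a single edge between the copies. So $H(P)$ has no cycle. By Theorem~\ref{T1} the two variances agree on bounded functions, and Lemma~\ref{L4} gives $M'=M$ for every choice of $o$.

Let $i\ne k$ be non-adjacent, and take $o$ strictly between them in the tree. Then $M_{ik}=0$, so $p'_{ik}\le\Gamma'_{ik}=0$. Thus $P'$ moves only along edges of the tree.

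Now let $o$ be a neighbour of $i$. Under either chain, the only way to reach $o$ from $i$ before returning to $i$ is to step to $o$ at once. Hence $\Gamma_{ii}=1/p_{io}$ and $\Gamma'_{ii}=1/p'_{io}$, and $M'_{ii}=M_{ii}$ gives $p'_{io}=p_{io}$. All off-diagonal entries agree, so $P'=P$.
\end{proof}

The next theorem applies to competitors that are better for some functions and worse for others. If $\nu(f,P)=0<\nu(f,P')$ for some $f$, then $P'$ loses by an infinite factor, so we leave this case aside.

\begin{thm}\label{T3}
Let $P$ be extreme on $n<\infty$ states, and put $d=|E|-n$, so that $d\le n-1$. Suppose that $\nu(\cdot,P')$ vanishes on $\mathcal N_0=\{f\in\mathcal N:\nu(f,P)=0\}$. Then $\mathcal N/\mathcal N_0$ has dimension $d$, and the eigenvalues $\lambda_1,\dotsc,\lambda_d$ of $\nu(\cdot,P')$ relative to $\nu(\cdot,P)$ on this space satisfy
\[
 \sum_{k=1}^d\lambda_k=d+\sum_{e=(a,b)\in E}\frac{\E'_a[Y_e(Y_e-1)]}{p_e}\ \ge\ d .
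\]
Consequently, if $\varepsilon\ge0$ and $\nu(f,P')\le(1+\varepsilon)\nu(f,P)$ for all $f$, then
\[
 \nu(f,P')\ge\big(1-(d-1)\varepsilon\big)\,\nu(f,P)\qquad\text{for all }f.
\]
\end{thm}

\begin{proof}
A forest on $2n$ vertices has at most $2n-1$ edges, so $d\le n-1$. Choose a basis $h_1,\dotsc,h_r$ of $\mathcal N/\mathcal N_0$ that is orthonormal for $\cov\cdot\cdot P$ and orthogonal for $\cov\cdot\cdot{P'}$, with $\nu(h_k,P')=\lambda_k$. Expanding $f_e$ in this basis and applying \eqref{eq:frame} to $h_k$,
\[
 \sum_{e\in E}\frac{\nu(f_e,P')}{q_e}=\sum_{k=1}^r\lambda_k\sum_{e\in E}\frac{\cov{h_k}{f_e}P^2}{q_e}=\sum_{k=1}^r\lambda_k .
\]
Substitute \eqref{eq:key} on the left, and note that $\sum_e(1-p_e)=d$. The case $P'=P$ gives $r=d$, and the general case gives the stated identity. If every $\lambda_k$ is at most $1+\varepsilon$, then every $\lambda_k$ is at least $d-(d-1)(1+\varepsilon)=1-(d-1)\varepsilon$.
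\end{proof}

\begin{rmk}
The constant does not depend on $\pi$ or on the sizes of the transition probabilities. Equality can hold for chains with different variances. Let $P$ be simple random walk on the path $1,2,3,4$, so that $d=2$. Let $p'_{12}=p'_{23}=p'_{41}=1$ and $p'_{32}=p'_{34}=1/2$. For $g=\one_1-\frac12\one_2$ and $h=\one_4-\frac12\one_3$, we have $\nu(g\pm h,P)=1/6$, while $\nu(g+h,P')=1/3$ and $\nu(g-h,P')=0$. The eigenvalues are $2$ and $0$.
\end{rmk}

For finite reversible chains, extremality is also necessary: a cycle in the graph allows the improvement of \citet{CH}, and two non-zero diagonal entries allow that of \citet{Peskun}. We finish by showing that no such simple equivalence exists in general. We reduce from \textsc{Partition}, which is NP-complete \citep{Karp}. An instance is a list of positive integers $a_1,\dotsc,a_k$ in binary, and it is solvable if $\sum_ia_ix_i=0$ for some $x\in\{-1,1\}^k$.

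An \emph{ordering} of $n$ points is a bijection $\sigma$ from the points to a fixed set of $n$ positions on a line with unit spacing.

\begin{lem}\label{L7}
From an instance of \textsc{Partition}, one can compute in polynomial time integers $c_{ij}=c_{ji}$ on the pairs of $n=2k+4$ points, and an ordering $\sigma^*$, such that $\Lambda(\sigma)=\sum_{\{i,j\}}c_{ij}|\sigma(i)-\sigma(j)|$ has the following properties. If the instance is solvable, then $\Lambda(\sigma)>\Lambda(\sigma^*)$ for some $\sigma$. If not, then $\Lambda(\sigma)<\Lambda(\sigma^*)$ for every $\sigma$ other than $\sigma^*$ and its reverse.
\end{lem}

\begin{proof}
Let $\ell=k+2$ and $\alpha=\sum_ia_i$. For $x\in\{-1,1\}^\ell$, put
\[
 \Phi(x)=\Big(2\sum_{i\le k}a_ix_i-\alpha(x_{k+1}+x_{k+2})\Big)^2+x_{k+1}x_{k+2}=J_0+\sum_{u<v}J_{uv}x_ux_v ,
\]
where $J_0$ and the $J_{uv}$ are integers. If $x_{k+1}=x_{k+2}$, then $\Phi(x)\ge1$, with equality exactly for the two constant vectors. Otherwise $\Phi(x)=4(\sum_ia_ix_i)^2-1$, which is $-1$ at a solution and at least $3$ elsewhere.

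Label the points $\pm1,\dotsc,\pm\ell$, and use the positions $\pm\frac12,\dotsc,\pm(\ell-\frac12)$. Define the orderings $\sigma_x$ by $\sigma_x(\pm v)=\pm x_v(v-\frac12)$. They are exactly the maximizers of
\[
 \Lambda_0(\sigma)=\sum_{t=1}^{\ell}\ \sum_{v=t}^{\ell}|\sigma(v)-\sigma(-v)| .
\]
Indeed, the inner sum is largest exactly when the right members of the pairs $\{v,-v\}$, $v\ge t$, fill the last $\ell-t+1$ positions and their left members fill the first $\ell-t+1$. This happens for all $t$ at once exactly when $\sigma$ is some $\sigma_x$. Next, put
\[
 \Lambda_1(\sigma)=n!\sum_{1\le u<v\le\ell}\frac{J_{uv}}{2u-1}\big(|\sigma(u)-\sigma(v)|-|\sigma(u)-\sigma(-v)|\big).
\]
At $\sigma_x$ the bracket equals $-(2u-1)x_ux_v$, so $\Lambda_1(\sigma_x)=n!\,(J_0-\Phi(x))$. Also $|\Lambda_1|\le\beta$, where $\beta=n\cdot n!\sum|J_{uv}|$.

Let $\Lambda=(2\beta+1)\Lambda_0+\Lambda_1$. Its coefficients are integers of polynomial length. Every $\sigma_x$ has a larger value of $\Lambda$ than every ordering not of this form, and among the $\sigma_x$ a larger $\Lambda$ means a smaller $\Phi$. Take $\sigma^*=\sigma_{(1,\dotsc,1)}$, whose reverse is $\sigma_{(-1,\dotsc,-1)}$.
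\end{proof}

\begin{thm}\label{T4}
Given a finite irreducible transition matrix with rational entries, it is NP-hard to decide whether a uniformly better chain exists. Moreover, there are two chains with the same invariant distribution and the same set of transitions, of which exactly one can be uniformly improved.
\end{thm}

\begin{proof}
Take $n$, $c_{ij}$ and $\sigma^*$ from Lemma~\ref{L7}. Put
\[
 C=\max|c_{ij}|\ge1,\qquad \varepsilon=\tfrac14(2+2C)^{-n},\qquad w_{ij}=\varepsilon+\varepsilon^2c_{ij}\quad(i\ne j).
\]
Then $\varepsilon<1/(16n)$ and $\varepsilon/2\le w_{ij}\le2\varepsilon$. For an ordering $\sigma$, let $U_\sigma$ have entries $w_{ij}$ when $\sigma(i)<\sigma(j)$, and $0$ otherwise. This matrix is nilpotent, and $W=U_\sigma+U_\sigma^{T}$ does not depend on $\sigma$. Set
\[
 Q_\sigma=I-(I+U_\sigma)^{-1}=U_\sigma-U_\sigma^2+U_\sigma^3-\dotsb .
\]
The $(i,j)$ entry of $Q_\sigma$ is zero unless $\sigma(i)<\sigma(j)$. In that case it differs from $w_{ij}$ by at most $\sum_{t\ge2}n^{t-1}(2\varepsilon)^t\le8n\varepsilon^2<\varepsilon/2$, so it lies in $(0,3\varepsilon)$. All row and column sums of $Q_\sigma$ are thus less than $1$. Let $D_\sigma\in(0,n]$ be the sum of the entries of $I-Q_\sigma$.

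We first compare the numbers $D_\sigma$. We have
\[
 D_\sigma=n+\sum_{t\ge1}(-1)^t\sum_{\sigma(i_0)<\dotsb<\sigma(i_t)}w_{i_0i_1}\dotsm w_{i_{t-1}i_t}.
\]
Expand this as a polynomial in $\varepsilon$. Up to degree three, the only term that depends on $\sigma$ is the $\varepsilon^3$ term from $t=2$. A given pair $\{i,j\}$ is consecutive in $n-1-|\sigma(i)-\sigma(j)|$ increasing triples, so this term is a constant minus $\varepsilon^3\Lambda(\sigma)$. There are fewer than $2^n$ products, and the coefficients of each have absolute sum at most $(1+C)^n$. Hence, for some $\kappa$ independent of $\sigma$,
\[
 \big|D_\sigma-\kappa+\varepsilon^3\Lambda(\sigma)\big|\le(2+2C)^n\varepsilon^4=\varepsilon^3/4 .
\]
Reversing $\sigma$ transposes $U_\sigma$ and leaves $D_\sigma$ unchanged. As $\Lambda$ is integer valued, Lemma~\ref{L7} shows that the instance is solvable if and only if $D_\sigma<D_{\sigma^*}$ for some $\sigma$.

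We now build the chains. Call the $n$ points inner states, and add two states $o$ and $s$. With $z=3n+2$, give each inner state mass $1/z$, and let $\pi_o=\pi_s=(n+1)/z$. Define $P_\sigma$ by the following flows, where $i,j$ are inner and all other flows are zero:
\begin{gather*}
 zq_{ij}=(Q_\sigma)_{ij},\qquad zq_{io}=1-\sum_j(Q_\sigma)_{ij},\qquad zq_{oj}=1-\sum_i(Q_\sigma)_{ij},\\
 zq_{os}=zq_{so}=n+1-D_\sigma,\qquad zq_{ss}=D_\sigma .
\end{gather*}
This is an irreducible member of $\mathcal P$, computable in polynomial time. With base state $o$, the inner block of $\Gamma$ is $(I-Q_\sigma)^{-1}=I+U_\sigma$, and $\Gamma_{ss}=1/p_{so}$. Therefore
\[
 zM=\begin{pmatrix}2I+W&0\\[2pt]0&\dfrac{2(n+1)^2}{n+1-D_\sigma}\end{pmatrix}.
\]
So $D_\sigma<D_{\sigma^*}$ implies $P_\sigma\succ P_{\sigma^*}$.

Conversely, let $P'\succ P_{\sigma^*}$ be arbitrary, and let $M$ refer to $P_{\sigma^*}$. For inner $i$, we have $zM'_{ii}=2\Gamma'_{ii}\ge2=zM_{ii}$. Since $M-M'$ is positive semidefinite and non-zero, its inner rows and columns vanish, and $M'_{ss}<M_{ss}$. From $M'_{is}=0$, we see that $P'$ has no transition between $s$ and an inner state. From $\Gamma'_{ii}=1$, it has no closed path within the inner states. So there is an ordering $\sigma$ in which all its inner transitions go forward.

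Then $\Gamma'_{ij}=0$ when $\sigma(i)>\sigma(j)$, and $\Gamma'_{ij}+\Gamma'_{ji}=w_{ij}$ forces the inner block of $\Gamma'$ to be $I+U_\sigma$. The inner block of $P'$ is therefore $Q_\sigma$. By invariance, the total flow from $o$ to the inner states is $D_\sigma/z$, and $zq'_{so}=zq'_{os}\le n+1-D_\sigma$. It follows that
\[
 \frac{2(n+1)^2}{n+1-D_\sigma}\le zM'_{ss}<zM_{ss}=\frac{2(n+1)^2}{n+1-D_{\sigma^*}},
\]
and so $D_\sigma<D_{\sigma^*}$.

Thus $P_{\sigma^*}$ can be uniformly improved if and only if the instance is solvable. Its invariant distribution and its set of transitions depend only on $k$. The instances $(1,1)$ and $(1,2)$ give the last assertion.
\end{proof}

\section{Conclusion}

The theorem of \citet{WC} on finite reversible chains is a case of a general fact: an irreducible extreme point of $\mathcal P$ has no uniform improvement, on any countable state space. For such a chain, the number of times a closed path uses a transition is an integer combination of its numbers of visits to the states. Over an excursion from the starting state of that transition, this combination takes only the values $0$ and $1$. Under any competitor it is still an integer with the same mean, so its variance cannot be smaller. The same observation gives uniqueness on infinite trees and a bound on the trade-off between functions. Beyond extreme chains, the possibility of an improvement is not determined by the graph, and it cannot be decided in polynomial time unless $\mathrm P=\mathrm{NP}$.

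\section*{Reference}
\renewcommand{\bibsection}{}
\end{document}
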